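# Viscosity approximation for families of split equilibrium problems with large oscillating errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Deepho's viscosity scheme for split equilibrium problems, variational inclusions and a pointwise convergent sequence of nonexpansive mappings, with an error $e_n$ added at each step. The usual theory allows errors that are summable or $o(\epsilon_n)$, where $\epsilon_n$ is the viscosity parameter. For $\epsilon_n$ of order $n^{-a}$, $0<a\le1$, we prove strong convergence under cancellation conditions that allow errors of size $\epsilon_n^p$ with $p<1$. Explicit errors with quadratic phase are harmless for $p>3/4$ if the mappings have summable variation, and for $p>1/2$ if the data are autonomous. Finite-dimensional martingale differences are almost surely harmless for all autonomous data simultaneously if $p>2/3$. None of these three exponents can be lowered. The error-free case contains Deepho's theorem, after two necessary restrictions on its step sizes.

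2020 Mathematics Subject Classification. 47H05; 47H09; 47J25; 11L07.

Key words and phrases. split equilibrium problem; viscosity approximation; inexact iteration; exponential sums.

## 1. Introduction

In this paper $\mathcal H_1,\mathcal H_2$ are real Hilbert spaces, and $\mathcal C\subset\mathcal H_1$, $\mathcal Q\subset\mathcal H_2$ are nonempty, closed and convex. A mapping $S$ is *nonexpansive* if it is $1$-Lipschitz, and $Fix(S)$ is its set of fixed points.

The *equilibrium problem* for a bifunction $F$ on $\mathcal C$ has the solution set
$$EP(F)=\{x\in\mathcal C: F(x,y)\ge0\text{ for all }y\in\mathcal C\}.$$
The *variational inclusion* for operators $B$ and $M$ has the solution set $I(B,M)=\{x:0\in Bx+Mx\}$. The anchored iteration of Halpern [10] and Wittmann [21], in the viscosity form of Moudafi [15] and Marino and Xu [14], was applied to these two problems by Plubtieng and Sriprad [17]. Kazmi and Rizvi [13] treated the *split equilibrium problem*, which asks for $x\in EP(F)$ with $Ax\in EP(F_1)$, where $A:\mathcal H_1\to\mathcal H_2$ is bounded and linear.

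In 2024, Deepho [9] combined these problems in the set
$$\Omega=\bigcap_{n\ge1}Fix(S_n)\cap EP(F)\cap\bigcap_{i=1}^{N_1}A_i^{-1}EP(F_i)\cap\bigcap_{j=1}^{N_2}I(B_j,M_j).$$
Write $T_r^F$ for the resolvent of $F$, and put $V_{j,\lambda}=(I+\lambda M_j)^{-1}(I-\lambda B_j)$. With an error $e_n$ added, the scheme of [9] is
$$\begin{cases}
u_n=\frac1{N_1}\sum_{i=1}^{N_1}T^F_{r_n}\big(I-\gamma A_i^*(I-T^{F_i}_{r_n})A_i\big)z_n,\\
\bar z_n=V_{N_2,\lambda_{N_2,n}}\cdots V_{1,\lambda_{1,n}}u_n,\\
z_{n+1}=\epsilon_n\xi f(z_n)+\sigma_nz_n+((1-\sigma_n)I-\epsilon_nD)S_n\bar z_n+e_n.
\end{cases}\tag{1.1}$$
The index $i$ is left free in [9], and we average over it. Theorem 3.1 of [9] asserts strong convergence when $e_n=0$, $\sigma_n\to0$, and $\epsilon_n,r_n,\lambda_{j,n},S_n$ have summable variation.

For anchored iterations with errors, Xu [22] assumed $\sum\|e_n\|<\infty$, and Boikanyo and Moroşanu [6] allowed $\|e_n\|=o(\epsilon_n)$. The same two conditions appear in Sulaver's recent work on equilibrium problems with countably many mappings [19, Proposition 4.6]. That paper, following Aoyama and Kohsaka [2], also removes variation conditions when the mappings are averaged. Random errors were studied in normed spaces by Bravo and Contreras [7] and by Pischke and Powell [16], through bounds on their norms. Iiduka [12] studied a mini-batch version in Euclidean space.

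A bound on norms alone cannot go much further, since for $S_n=I$ the errors $e_n=\epsilon_nv$ can already change the limit. We show that cancellation permits much larger errors, even when they are deterministic and $S_n$ is neither linear nor averaged. For $\epsilon_n\asymp n^{-a}$ and errors of size $\epsilon_n^p$ we find the following critical exponents.

| Errors | Data | Always converges | Can be unbounded |
|---|---|---|---|
| quadratic phase | $S_n$ of summable variation | $p>3/4$ | $p<3/4$ |
| almost every sequence of signs, times a fixed vector | autonomous, possibly depending on the signs | $p>2/3$ | $p<2/3$ |
| quadratic phase | autonomous | $p>1/2$ | $p<1/2$ |

Limits are identified by the barycentre argument of Baillon [4], using Banach limits as Shioji and Takahashi [18] did. The main new step is to estimate the correlation between the errors and the iterates. It combines differencing in the manner of Weyl and van der Corput with the fact that nonexpansive mappings can change the inner products $\langle z_{n+d},z_n\rangle$ only by a limited total amount.

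## 2. Preliminaries

We write $X\lesssim Y$ if $X\le CY$ with a constant independent of the running indices, and $X\asymp Y$ if also $Y\lesssim X$. Intervals are intervals of integers, and $\mathbb T$ is the unit circle. Sums with complex coefficients are taken in the complexification of $\mathcal H_1$.

**Assumption 2.1.**

1. Each of $F:\mathcal C^2\to\mathbb R$ and $F_i:\mathcal Q^2\to\mathbb R$ vanishes on the diagonal, is monotone, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second.
2. $A_i:\mathcal H_1\to\mathcal H_2$ is bounded and linear, $B_j:\mathcal H_1\to\mathcal H_1$ is $\alpha_j$-inverse strongly monotone, and $M_j$ is maximal monotone.
3. The $S_n:\mathcal H_1\to\mathcal H_1$ are nonexpansive and converge pointwise to $S$. Moreover $Fix(S)=\bigcap_nFix(S_n)$ and $\Omega\ne\emptyset$.
4. $f$ is an $\alpha$-contraction, $D$ is bounded and linear with $\langle Dx,x\rangle\ge\bar\xi\|x\|^2$, and $0<\xi<\bar\xi/\alpha$.
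5. $r:=\inf r_n>0$, $\gamma>0$, $\gamma\|A_i\|^2<2$, $0<\lambda_j:=\inf_n\lambda_{j,n}\le\sup_n\lambda_{j,n}<2\alpha_j$, $\sigma_n\ge0$ and $\sup\sigma_n<1$.

We use the following standard facts [5, 8]. The resolvent $T_r^F$ is firmly nonexpansive, with fixed point set $EP(F)$. For $0<\lambda<2\alpha_j$, the mapping $V_{j,\lambda}$ is nonexpansive, its fixed point set is $I(B_j,M_j)$, and for $z$ in this set
$$\|V_{j,\lambda}x-z\|^2\le\|x-z\|^2-\Big(1-\frac{\lambda}{2\alpha_j}\Big)\|x-V_{j,\lambda}x\|^2.\tag{2.1}$$
For $r\le r'$ and $\lambda\le\lambda'$, the resolvent identity gives
$$\|x-T_r^Fx\|\le2\|x-T^F_{r'}x\|,\qquad\|x-V_{j,\lambda}x\|\le2\|x-V_{j,\lambda'}x\|.\tag{2.2}$$

Let $R_n$ be the mapping $z_n\mapsto\bar z_n$ in (1.1).

**Lemma 2.2.** *The mapping $R_n$ is nonexpansive and fixes each $z\in\Omega$. If $\Delta=\|x-z\|^2-\|R_nx-z\|^2$, then*
$$\|x-R_nx\|+\|x-T_r^Fx\|+\sum_i\|A_ix-T_r^{F_i}A_ix\|+\sum_j\|x-V_{j,\lambda_j}x\|\lesssim\sqrt\Delta .$$

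*Proof.* Since $I-T^{F_i}_{r_n}$ is firmly nonexpansive and $\gamma\|A_i\|^2<2$, each mapping used to form $R_n$ is nonexpansive. Each also fixes $z$.

Put $w^i=(I-T_{r_n}^{F_i})A_ix$, $x^i=x-\gamma A_i^*w^i$ and $u^i=T^F_{r_n}x^i$. Firm nonexpansiveness gives
$$\|u^i-z\|^2\le\|x-z\|^2-\gamma(2-\gamma\|A_i\|^2)\|w^i\|^2-\|u^i-x^i\|^2.$$
Average over $i$, use convexity of the squared norm, and apply (2.1) to each later factor. It follows that $w^i$, $u^i-x^i$ and the displacement of each factor $V_{j,\lambda_{j,n}}$ are $O(\sqrt\Delta)$. Hence all intermediate points lie within $O(\sqrt\Delta)$ of $x$. Now apply (2.2) and nonexpansiveness. □

In the next definition and lemma, $a\in(0,1]$ is fixed.

**Definition 2.3.** Let $p>0$ and $0\le\beta\le1$. The errors have *type $(p,\beta)$* if
$$e_n=\sum_l(\operatorname{Re}b_{l,n})v_l,\qquad v_l\in\mathcal H_1,\qquad\sum_l\|v_l\|<\infty,$$
where the complex sequences $b=b_l$ satisfy, uniformly in $l$ and in $1\le L\le m$,
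$$\sup_J\sup_{\zeta\in\mathbb T}\Big|\sum_{n\in J}b_n\zeta^n\Big|\lesssim m^{-ap}L^{1/2},\tag{2.3}$$
$$\sum_{d=1}^L\sup_J\Big|\sum_{n\in J}b_{n+d}\overline{b_n}\Big|\lesssim m^{-2ap}L^{1+\beta}.\tag{2.4}$$
Here $J$ runs over the intervals in $[m,\infty)$ with at most $L$ points.

Taking $L=1$ shows that $\|e_n\|\lesssim n^{-ap}$. For $\beta=1$, condition (2.4) follows from (2.3).

Put $\omega_n=\exp(\mathrm i\pi\sqrt2\,n^2)$ and $\zeta_d=\exp(2\pi\mathrm i\sqrt2\,d)$, so that $\omega_{n+d}=\omega_d\omega_n\zeta_d^n$. We call
$$e_n=n^{-ap}\big(\cos(\pi\sqrt2\,n^2)v+\sin(\pi\sqrt2\,n^2)v'\big),\qquad v,v'\in\mathcal H_1,$$
*quadratic errors of order $p$*. Uniformly in $\zeta\in\mathbb T$ and in the interval $J$,
$$\Big|\sum_{n\in J}\omega_n\zeta^n\Big|\lesssim|J|^{1/2},\qquad\sum_{d=1}^L\frac1{|1-\zeta_d|}\lesssim L\log(2L).\tag{2.5}$$
The first bound is the theorem of Hardy and Littlewood [11] for numbers with bounded partial quotients. The second holds because the points $d\sqrt2$, $|d|\le L$, are separated modulo $1$ by a constant times $1/L$.

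**Lemma 2.4.** *Let $0<p'<p$.*

1. *Quadratic errors of order $p$ have type $(p',0)$.*
2. *Martingale differences in a fixed finite-dimensional subspace, with $\|e_n\|\le Cn^{-ap}$ for a constant $C$, almost surely have type $(p',1/2)$.*

*Proof.* (1) Use (2.5), the formula for a geometric sum, and partial summation against the monotone weights. The logarithm is absorbed on passing from $p$ to $p'$.

(2) Let $b_n$ be a coordinate of $e_n$. For fixed $d\ge1$, the products $b_{n+d}b_n$ are also martingale differences. Apply Azuma's inequality [3] and the Borel–Cantelli lemma. Almost surely, for all large $k$, all intervals $J$ with $\min J=k$ and $|J|\le k$, and all $1\le d\le k$,
$$\Big|\sum_Jb_n\zeta^n\Big|\lesssim k^{-ap}\sqrt{|J|\log k},\qquad\Big|\sum_Jb_{n+d}b_n\Big|\lesssim k^{-2ap}\sqrt{|J|\log k}.$$
Here $\zeta$ first ranges over the $k^2$-th roots of unity, so that each $k$ involves only polynomially many events. The bound extends to $\mathbb T$ by rounding $\zeta$ to such a root. These estimates imply (2.3) and (2.4) with $p'$ and $\beta=1/2$. □

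The next lemma transfers cancellation from a scalar sum to a vector sum.

**Lemma 2.5.** *Let $J$ be an interval with $L$ points, let $J^*=J+\{0,\dots,L-1\}$, and let $b_k\in\mathbb C$ for $k\in J$. Put*
$$K=\sup_{\zeta\in\mathbb T}\Big|\sum_{k\in J}b_k\zeta^k\Big|,\qquad c_d=\max_{J'}\Big|\sum_{k\in J'}b_{k+d}\overline{b_k}\Big|,$$
*where $J'$ runs over the subintervals of $J\cap(J-d)$. Let $x_n,y_n\in\mathcal H_1$, with $\|x_n\|\le\rho$ on $J^*$, and set*
$$g_n=x_{n+1}-y_n,\qquad\kappa_{n,d}=\langle y_{n+d},y_n\rangle-\langle x_{n+d},x_n\rangle.\tag{2.6}$$
*Then*
$$\Big\|\sum_{k\in J}b_kx_k\Big\|^2\le4K^2\rho^2+6K^2L\sum_{n\in J^*}\|g_n\|^2+4\sum_{d=0}^{L-1}c_d\sum_{n,n+d\in J^*}|\kappa_{n,d}|.$$

*Proof.* For $0\le j<L$ put
$$W_j=\sum_{k\in J}b_kx_{k+j},\qquad W_j'=\sum_{k\in J}b_ky_{k+j},\qquad E_j=\sum_{k\in J}b_kg_{k+j}.$$
Plancherel's theorem gives $\sum_j\|W_j\|^2\le2LK^2\rho^2$ and $\sum_j\|E_j\|^2\le K^2\sum_{J^*}\|g_n\|^2$. With $E=\sum_j\|E_j\|$, it follows that
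$$\min_j\|W_j\|^2\le2K^2\rho^2,\qquad E^2\le K^2L\sum_{J^*}\|g_n\|^2.$$

Expand $\|W_j'\|^2-\|W_j\|^2$ and sum over an interval of values of $j$. For fixed $n$ and $d$, the indices $k=n-j$ that contribute to the coefficient of $\kappa_{n,d}$ form a subinterval of $J\cap(J-d)$. So this sum has absolute value at most
$$\Gamma=2\sum_{d=0}^{L-1}c_d\sum_{n,n+d\in J^*}|\kappa_{n,d}|.$$

Let $W=\max_j\|W_j\|$. For $j\le L-2$ we have $W_{j+1}=W_j'+E_j$, and therefore
$$\big|\|W_{j+1}\|^2-\|W_j'\|^2\big|\le\|E_j\|(2W+\|E_j\|).$$
Telescoping between indices at which $\|W_j\|$ is largest and smallest gives
$$W^2\le2K^2\rho^2+\Gamma+2WE+E^2.$$
Now use $2WE\le W^2/2+2E^2$ and $\|W_0\|\le W$. □

## 3. Main Result

We say that $\{S_n\}$ has *summable variation* if
$$\sum_n\eta_n<\infty,\qquad\text{where }\eta_n=\sup_{x\in\mathcal H_1}\frac{\|S_{n+1}x-S_nx\|}{1+\|x\|}.$$
The data are *autonomous* if $S_n$, $r_n$ and $\lambda_{j,n}$ do not depend on $n$, and $\sigma_n=\sigma+O(\epsilon_n)$ for some $\sigma\in[0,1)$.

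**Theorem 3.1.** *Let Assumption 2.1 hold, and let $\{\epsilon_n\}\subset[0,1]$ satisfy*

(C1) $\epsilon_n\to0$;  (C2) $\sum\epsilon_n=\infty$;  (C3) $\sum|\epsilon_{n+1}-\epsilon_n|<\infty$.

*Suppose that one of the following holds, where in* (b)–(e) *we also assume $\epsilon_n\asymp n^{-a}$ with $0<a\le1$.*

(a) *$\|e_n\|$ is bounded by the sum of a summable sequence and a sequence that is $o(\epsilon_n)$.*

(b) *$\{S_n\}$ has summable variation, and the errors have type $(p,\beta)$ with $p>1-\frac1{4+4\beta}$.*

(c) *The data are autonomous, and the errors have type $(p,1/2)$ with $p>2/3$.*

(d) *The data are autonomous, and the errors are quadratic of order $p>1/2$.*

(e) *The data and $z_1$ are nonrandom, and the $e_n$ are martingale differences with $\|e_n\|\le C\epsilon_n^p$, where $C$ is constant and $p>1/2$.*

*Then the sequence* (1.1) *converges strongly, almost surely in case* (e), *to the unique $z\in\Omega$ such that*
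$$\langle(D-\xi f)z,w-z\rangle\ge0\qquad\text{for all }w\in\Omega.\tag{3.1}$$

The principal assertions are (b)–(d). Case (e) rests on the usual martingale estimate of stochastic approximation and is included for comparison.

*Proof.* The operator $G=D-\xi f$ is Lipschitz and strongly monotone, and $\Omega$ is closed and convex. So $z$ exists and is unique. Put
$$x_n=z_n-z,\qquad\rho_n=1+\max_{k\le n}\|x_k\|.$$
In every case $e_n\to0$.

**Step 1. Basic inequalities.** Write (1.1) as $z_{n+1}=\Phi_nz_n+e_n$, and let $c=(\bar\xi-\xi\alpha)/2$. Expanding the square and using $\sup\sigma_n<1$ gives
$$\|(1-\sigma_n)I-\epsilon_nD\|\le1-\sigma_n-\epsilon_n\bar\xi+O(\epsilon_n^2).$$
So there is $n_0$ such that, for $n\ge n_0$, we have $c\epsilon_n<1$ and $\Phi_n$ is $(1-c\epsilon_n)$-Lipschitz. Since $\Phi_nz=z-\epsilon_nGz$,
$$\|x_{n+1}\|^2\le(1-c\epsilon_n)\|x_n\|^2+2\langle e_n-\epsilon_nGz,x_{n+1}\rangle\qquad(n\ge n_0).\tag{3.2}$$

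Put $w_n=\sigma_nz_n+(1-\sigma_n)S_n\bar z_n$ and $q_n=\|x_n\|^2-\|w_n-z\|^2$. Then
$$z_{n+1}=w_n+e_n+O(\epsilon_n\rho_n),\tag{3.3}$$
and
$$q_n\ge(1-\sigma_n)\big(\|x_n\|^2-\|\bar z_n-z\|^2+\sigma_n\|z_n-S_n\bar z_n\|^2\big)\ge0.$$
Hence all the residuals in Lemma 2.2, evaluated at $z_n$, are $O(\sqrt{q_n})$. Also
$$\|w_n-S_nz_n\|\le\sigma_n\|z_n-S_n\bar z_n\|+\|\bar z_n-z_n\|\lesssim\sqrt{q_n}.\tag{3.4}$$

**Step 2. A criterion for convergence.** Let $P_{k,n}=\prod_{l=k+1}^n(1-c\epsilon_l)$. We claim that $z_n\to z$ whenever
$$Y_n:=\sum_{k=n_0}^nP_{k,n}\langle e_k,x_{k+1}\rangle=o(\rho_{n+1}).\tag{3.5}$$

Put $\pi_{k,n}=c\epsilon_kP_{k,n}$. The sums $\sum_{k=n_0}^n\pi_{k,n}$ are at most $1$, and they tend to $1$ by (C2). Iterating (3.2) gives
$$\|x_{n+1}\|^2\le o(1)-\frac2c\sum_{k=n_0}^n\pi_{k,n}\langle Gz,x_{k+1}\rangle+2Y_n.\tag{3.6}$$
In particular $\|x_{n+1}\|^2\lesssim\rho_{n+1}$. So $\{z_n\}$ is bounded and $Y_n\to0$.

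Let $\mu$ be a Banach limit, and define $w$ by $\langle w,y\rangle=\mu\langle z_n,y\rangle$ for all $y$. Then
$$\mu\|z_n-y\|^2=\mu\|z_n-w\|^2+\|w-y\|^2.\tag{3.7}$$
By (3.3), $q_n=\|x_n\|^2-\|x_{n+1}\|^2+o(1)$. Thus $\mu(q_n)=0$, and so $\mu(\sqrt{q_n})=0$. From (3.3), (3.4) and $S_nw\to Sw$,
$$\|z_{n+1}-Sw\|\le\|z_n-w\|+O(\sqrt{q_n})+o(1).$$
Squaring, applying $\mu$ and using (3.7), we get $Sw=w$.

For $T=T_r^F$ or $T=V_{j,\lambda_j}$ we have $\|z_n-Tw\|\le\|z_n-w\|+O(\sqrt{q_n})$, so $Tw=w$ in the same way. The same argument applied to $A_iz_n$ in $\mathcal H_2$ gives $T_r^{F_i}A_iw=A_iw$. Hence $w\in\Omega$, and (3.1) yields
$$\mu\langle Gz,x_{n+1}\rangle\ge0.\tag{3.8}$$

By (C1)–(C3), the end weights $\pi_{n_0,n}$ and $\pi_{n,n}$ tend to $0$, and
$$\sum_{k=n_0}^{n-1}|\pi_{k+1,n}-\pi_{k,n}|\le c\sum_{k=n_0}^{n-1}P_{k+1,n}\big(|\epsilon_{k+1}-\epsilon_k|+c\epsilon_k\epsilon_{k+1}\big)\to0.$$
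So every weak* cluster point of the functionals $(t_k)\mapsto\sum_k\pi_{k,n}t_k$ on $\ell^\infty$ is a Banach limit. By (3.8), the sum in (3.6) has nonnegative lower limit. Hence $x_n\to0$, which proves the claim.

In case (a) we have $\sum_kP_{k,n}\|e_k\|\to0$, so (3.5) holds and this case is proved.

**Step 3. Reduction to windows.** From now on $\epsilon_n\asymp n^{-a}$. For large $m$ write
$$N=\lceil m^a\rceil,\qquad\delta=m^{-ap}\asymp N^{-p}.$$
It suffices to find $\theta_m\to0$ such that
$$\Big|\sum_{n=m}^{m'}\langle e_n,x_{n+1}\rangle\Big|\le\theta_m\rho_{m'+1}\qquad(m\le m'<m+N).\tag{3.9}$$
Indeed, divide the indices into windows $[m_i,m_{i+1})$ with $m_{i+1}=m_i+\lceil m_i^a\rceil$. The product of the factors $1-c\epsilon_l$ over any window is at most some $c_1\in(0,1)$. Suppose that $n$ lies in window $j$. Since $P_{k,n}$ is monotone in $k$, partial summation gives
$$|Y_n|\lesssim\rho_{n+1}\Big(c_1^{\,j}+\sum_{i\le j}c_1^{\,j-i}\theta_{m_i}\Big),$$
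and (3.5) follows.

**Step 4. Case (e).** Write $\langle e_n,x_{n+1}\rangle=\rho_nt_n+\|e_n\|^2$, where $t_n=\langle e_n,\Phi_nz_n-z\rangle/\rho_n$. The $t_n$ are martingale differences with $|t_n|\lesssim\epsilon_n^p$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely
$$\max_{m\le m'<m+N}\Big|\sum_{n=m}^{m'}t_n\Big|\lesssim\delta\sqrt{N\log m}\to0.$$
Since $\rho_n$ is nondecreasing and $N\delta^2\to0$, partial summation gives (3.9).

**Step 5. The change in inner products.** We turn to (b)–(d). Fix $\mathcal I=[m,m']$ as in (3.9), and write $\rho=\rho_{m'+1}$. Define
$$Z=\sup\Big|\sum_{n\in J}\zeta^n\langle e_{n+s},x_n\rangle\Big|,$$
where the supremum is over $\zeta\in\mathbb T$, intervals $J\subset[m,m'+1]$, and integers $s$ with $J+s\subset[m,\infty)$. This number is finite and bounds the left side of (3.9). Since $\rho\ge1$, it is enough to prove
$$Z^2\le o(1)\,(\rho^2+Z)\qquad\text{as }m\to\infty,\text{ uniformly in }m'.\tag{3.10}$$

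In case (b) let $T_n=S_n$. In cases (c) and (d) let $T_n=\sigma I+(1-\sigma)S_nR_n$, which does not depend on $n$. In all three cases $T_n$ is nonexpansive and fixes $z$. Put $y_n=T_nz_n-z$, define $g_n$ and $\kappa_{n,d}$ by (2.6), and write $g_n=h_n+e_n$. Set
$$\Delta_n=\|x_n\|^2-\|y_n\|^2\ge0,\qquad\Delta_{n,d}=\|x_{n+d}-x_n\|^2-\|y_{n+d}-y_n\|^2.$$
Then
$$2\kappa_{n,d}=\Delta_{n,d}-\Delta_n-\Delta_{n+d}.\tag{3.11}$$
Since $y_n=x_{n+1}-g_n$,
$$\begin{aligned}
\Delta_n&\le\|x_n\|^2-\|x_{n+1}\|^2+2\langle g_n,x_{n+1}\rangle,\\
\Delta_{n,d}&\le\|x_{n+d}-x_n\|^2-\|x_{n+d+1}-x_{n+1}\|^2+2\langle g_{n+d}-g_n,x_{n+d+1}-x_{n+1}\rangle.
\end{aligned}$$
Sum the first inequality over $n\in\mathcal I$, and the second over $n$ with $n,n+d\in\mathcal I$. The squares telescope, and each sum involving the errors is bounded by $Z$. So both totals are at most a constant times $\rho^2+Z+\rho\sum_{\mathcal I}\|h_n\|$.

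Put
$$\mathcal K_d=\sum_{n,n+d\in\mathcal I}|\kappa_{n,d}|,\qquad\mathcal G=\sum_{n\in\mathcal I}\|g_n\|^2.$$

*Cases (c) and (d).* Here $\Delta_{n,d}\ge0$, and $\|h_n\|\lesssim\rho/N$ by (3.3). Hence (3.11) gives
$$\mathcal K_d\lesssim\rho^2+Z\quad(d\ge0),\qquad\mathcal G\lesssim\rho^2/N+N\delta^2.\tag{3.12}$$

*Case (b).* By (3.3),
$$q_n\le\|x_n\|^2-\|x_{n+1}\|^2+2\langle e_n,x_{n+1}\rangle+O(\rho^2/N),$$
so $\sum_{\mathcal I}q_n\lesssim\rho^2+Z$. Then (3.3), (3.4) and the Cauchy–Schwarz inequality give
$$\sum_{\mathcal I}\|h_n\|^2\lesssim\rho^2+Z,\qquad\rho\sum_{\mathcal I}\|h_n\|\lesssim\sqrt N(\rho^2+Z).$$
Moreover,
$$\|y_{n+d}-y_n\|\le\|x_{n+d}-x_n\|+\|S_{n+d}z_n-S_nz_n\|.$$
So the negative part of $\Delta_{n,d}$ is $O(\rho^2(\eta_n+\dots+\eta_{n+d-1}))$, and its sum over $n$ is $O(d\rho^2)$. Since $N\delta^2\to0$, we obtain
$$\mathcal K_d\lesssim\sqrt N(\rho^2+Z)\quad(0\le d\le\sqrt N),\qquad\mathcal G\lesssim\rho^2+Z.\tag{3.13}$$

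**Step 6. Cases (b) and (c).** Let $1\le L\le N$. The vectors $x_n$ are real and $\sum\|v_l\|<\infty$, so
$$Z\lesssim\sup\Big\|\sum_{n\in J}\zeta^nb_{l,n+s}x_n\Big\|,$$
where $l$ is arbitrary and $\zeta,J,s$ are as in the definition of $Z$.

Cut $J$ into consecutive blocks $J_k$ of length $L$, discarding at most $2L$ final terms so that $J_k^*\subset\mathcal I$ for every $k$. The discarded terms contribute $O(L\delta\rho)$. There are $O(N/L)$ blocks, and each index lies in at most two of the sets $J_k^*$.

Apply Lemma 2.5 on each block, with coefficients $\zeta^nb_{l,n+s}$. By (2.3), $K^2\lesssim\delta^2L$. By (2.3) and (2.4), the numbers $c_d$ have upper bounds $\bar c_d$, common to all blocks, with $\sum_{d=0}^{L-1}\bar c_d\lesssim\delta^2L^{1+\beta}$. The Cauchy–Schwarz inequality over the blocks now gives
$$Z^2\lesssim\delta^2\Big(L^2\rho^2+\frac{N^2}L\rho^2+NL\,\mathcal G+NL^\beta\max_{d<L}\mathcal K_d\Big).\tag{3.14}$$

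In case (b), take $L=\lfloor N^{1/(2+2\beta)}\rfloor\le\sqrt N$. Each of $L^2$, $NL$ and $N^{3/2}L^\beta$ is at most $N^2/L$. So (3.13) and (3.14) give
$$Z^2\lesssim N^{\,2-2p-1/(2+2\beta)}(\rho^2+Z).$$

In case (c), take $L=\lfloor N^{2/3}\rfloor$. By (3.12), $\mathcal G\lesssim\rho^2N^{-1/3}$. So (3.14) with $\beta=1/2$ gives
$$Z^2\lesssim N^{\,4/3-2p}(\rho^2+Z).$$

Both exponents are negative, which proves (3.10) in these cases.

**Step 7. Case (d).** The identity $\omega_{n+s}=\omega_s\omega_n\zeta_s^n$, complex conjugation and partial summation show that $Z\lesssim\delta\sup\|X\|$, where
$$X=\sum_{n\in J}\omega_n\zeta^nx_n,\qquad J\subset[m,m'+1],\quad\zeta\in\mathbb T.$$
Expanding the square gives
$$\|X\|^2\le(N+1)\rho^2+2\sum_{d=1}^N\Big|\sum_{n,n+d\in J}\zeta_d^n\langle x_{n+d},x_n\rangle\Big|.$$
Multiply the inner sum by $1-\zeta_d$ and sum by parts. This leaves two boundary terms, each at most $\rho^2$ in modulus, and the sum of $\zeta_d^{n+1}$ times
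$$\langle x_{n+d+1},x_{n+1}\rangle-\langle x_{n+d},x_n\rangle=\kappa_{n,d}+\langle g_{n+d},x_{n+1}\rangle+\langle g_n,x_{n+d+1}\rangle-\langle g_{n+d},g_n\rangle.$$
By (3.12), the bound $\|h_n\|\lesssim\rho/N$ and the definition of $Z$, the total is $O(\rho^2+Z)$. Hence (2.5) yields
$$Z^2\lesssim\delta^2N\log(2N)\,(\rho^2+Z).$$
Since $p>1/2$, this is (3.10), and the theorem is proved. □

**Remark 3.2.** With $e_n=0$, case (a) gives the conclusion of [9, Theorem 3.1] without $\sigma_n\to0$ and without variation conditions on $r_n$, $\lambda_{j,n}$ or $S_n$.

The statement in [9] also admits $\lambda_{j,n}=2\alpha_j$ and every $\gamma<(\max_i\|A_i\|)^{-4}$, but it is false in that generality. On $\mathbb R$, take $S_n=-I$, $f\equiv1$, $D=I$ and $\xi=1$. Let the only other nontrivial step be one of the following:

- $B_1=I$, $M_1=0$, $\lambda_{1,n}=2$;
- $A_1=\frac12I$, $\mathcal Q=\{0\}$, $\gamma=8$.

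In both cases $R_n=-I$ and $z_n\to1$, while $\Omega=\{0\}$. This explains the strict upper bounds on the step sizes in Assumption 2.1(5).

The next two corollaries follow from Theorem 3.1 and Lemma 2.4, with $p'$ close to $p$. In both, the data satisfy Assumption 2.1, and $\epsilon_n\asymp n^{-a}$ satisfies (C3).

**Corollary 3.3.** *For quadratic errors of order $p$, we have $z_n\to z$ if $p>3/4$ and $\{S_n\}$ has summable variation, or if $p>1/2$ and the data are autonomous.*

**Corollary 3.4.** *Let $e_n$ be martingale differences in a fixed finite-dimensional subspace, with $\|e_n\|\le C\epsilon_n^p$. There is one event of probability one on which the following hold for every starting point.*

1. *If $p>2/3$, then $z_n\to z$ for all autonomous data.*
2. *If $p>5/6$, then $z_n\to z$ for all data in which $\{S_n\}$ has summable variation.*

## 4. Illustration: Sharpness of the Exponents

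In both examples we take $\epsilon_n=n^{-a}$, $\sigma_n=0$, $f=0$, $D=I$, $\mathcal C=\mathcal H_1$ and $\mathcal Q=\mathcal H_2$. All of $F,F_i,A_i,B_j,M_j$ are zero, and $S_n0=0$. Then $z=0$, and (1.1) becomes
$$z_{n+1}=(1-\epsilon_n)S_nz_n+e_n.\tag{4.1}$$

**Example 4.1.** *Let $\mathcal H_1=\mathbb C=\mathbb R^2$ and $e_n=\epsilon_n^p\omega_n$, where $0<p<3/4$. There are rotations $S_n$ of summable variation, satisfying Assumption 2.1(3), for which $\{z_n\}$ is unbounded. If $p<1/2$, a single rotation suffices.*

*Proof.* Fix $s$ with $1/2<s<\min\{1,2-2p\}$. For large $k$ put
$$N_k=\lfloor2^{ak}\rfloor,\qquad L_k=\lfloor N_k^s\rfloor,\qquad\mathcal I_k=[2^k,2^k+N_k).$$
Choose $\lfloor N_k/L_k\rfloor$ disjoint blocks $J\subset\mathcal I_k$ of length $L_k$. On each block define
$$\chi_n=\frac12\sin^2\frac{\pi(n-\min J)}{L_k},\qquad U_J(t)=\sum_{n\in J}\chi_n\mathrm e^{-\mathrm int}e_n.$$

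By (2.5) and partial summation, $|U_J|\lesssim N_k^{-p}\sqrt{L_k}$. By Parseval's identity, its $L^2$ norm on $(0,2\pi)$ has this same order. Hence so does its $L^1$ norm. Therefore $\Psi_k=\sum_J|U_J|$ has both its maximum and its mean of order
$$\Lambda_k=N_k^{1-p}L_k^{-1/2}\to\infty.$$
For some $c_2>0$, the sets $\{\Psi_k\ge c_2\Lambda_k\}$ thus have measures bounded away from zero. Fix $t\in(0,2\pi)$ lying in infinitely many of them.

Choose signs $\tau_J$ with $|\sum_J\tau_JU_J(t)|\ge\Psi_k(t)/2$, by following either the real parts or the imaginary parts. Put $\psi_n=\pm\arcsin(\tau_J\chi_n)$ on the blocks, with one overall sign for each $k$, and put $\psi_n=0$ elsewhere. Since $\mathrm e^{\mathrm i\psi}-\mathrm e^{-\mathrm i\psi}=2\mathrm i\sin\psi$, the overall sign can be chosen so that
$$\Big|\sum_{n\in\mathcal I_k}\mathrm e^{-\mathrm i(nt+\psi_n)}e_n\Big|\ge\Psi_k(t)/2.\tag{4.2}$$

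Let $S_n$ be the rotation through the angle $t+\psi_n-\psi_{n-1}$. The second differences of $\psi$ arising from $\mathcal I_k$ are $O(L_k^{-2})$, including at the ends of the blocks. Since $\sum_kN_kL_k^{-2}<\infty$, the sequence $\{S_n\}$ has summable variation. Its limit $S$ is the rotation through $t$, so $Fix(S)=\bigcap_nFix(S_n)=\{0\}$.

The numbers $\tilde z_{n+1}=\mathrm e^{-\mathrm i(nt+\psi_n)}z_{n+1}$ satisfy
$$\tilde z_{n+1}-\tilde z_n+\epsilon_n\tilde z_n=\mathrm e^{-\mathrm i(nt+\psi_n)}e_n.$$
If $\{z_n\}$ were bounded, the sums of the right side over all subintervals of the $\mathcal I_k$ would be bounded. This contradicts (4.2).

For $p<1/2$, take $L_k=N_k$ and $\psi=0$. Then $\Lambda_k=N_k^{1/2-p}\to\infty$, and $t$ is chosen as before. If $\{z_n\}$ were bounded, the last identity and partial summation would make $U_J(t)$ bounded, which is again a contradiction. □

In the second example the state stores a tapered window of past and future signs. Distinct windows are so weakly correlated that a single nonexpansive mapping can advance all of them.

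**Example 4.2.** *Let $\mathcal H_1=\ell^2(\mathbb Z)$, with orthonormal basis $\{v_j\}$. Let $\tau_n$ be independent uniform signs, and let $e_n=\epsilon_n^p\tau_nv_0$ with $0<p<2/3$. Almost surely there is a nonexpansive $S$ with $S0=0$ such that every solution of* (4.1) *with $S_n=S$ satisfies $\|z_n\|\to\infty$.*

*Proof.* Choose $s$ with $\max\{0,p-\frac13\}<s<\min\{p,\frac13\}$, and put
$$\delta_n=n^{-ap},\qquad\nu_n=n^{-as},\qquad\ell_n=n^{2a/3}.$$
Then $\delta_n\le\nu_n$, $\epsilon_n\ell_n=\ell_n^{-1/2}$, and
$$\nu_n\sqrt{\log n/\ell_n}=o(\delta_n),\qquad\nu_n^2\ell_n\to\infty.\tag{4.3}$$

For $n\ge2$ define
$$\begin{aligned}
\phi_n(j)&=(\nu_{n-1}+\delta_{n-1}\mathbf 1_{j\ge1})\,(1-|j-1|/\ell_{n-1})_+,\\
\phi_n'(j)&=(1-\epsilon_n)^{-1}(\nu_n+\delta_n\mathbf 1_{j\ge1})\,(1-|j|/\ell_n)_+,
\end{aligned}$$
and set
$$x_n=\sum_j\tau_{n-j}\phi_n(j)v_{j-1},\qquad y_n=\sum_j\tau_{n-j}\phi_n'(j)v_j.$$
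Only indices with $n-j\ge1$ occur. Comparing coordinates gives
$$x_{n+1}=(1-\epsilon_n)y_n+e_n.\tag{4.4}$$

The profiles $\phi_n$ and $\phi_n'$ have $O(\ell_n)$ nonzero values, each $O(\nu_n)$. They satisfy
$$|\phi_n'-\phi_n|\lesssim\nu_n/\ell_n,\qquad|\phi_{n+1}-\phi_n|\lesssim\nu_n/n.$$
In particular $\|x_{n+1}\|^2-\|x_n\|^2=O(\nu_n^2\ell_n/n)$. Also
$$(1-\epsilon_n)^2\|y_n\|^2=\|x_{n+1}\|^2-2\nu_n\delta_n-\delta_n^2.$$
By (4.3), it follows that for large $n$
$$\Delta_n:=\|x_n\|^2-\|y_n\|^2\ge2\nu_n\delta_n-O(\nu_n^2\ell_n^{-1/2})\ge\nu_n\delta_n.\tag{4.5}$$

For $2\le n<m$,
$$\langle y_n,y_m\rangle-\langle x_n,x_m\rangle=\sum_j\tau_{n-j}\tau_{m-j}\big(\phi_n'(j)\phi_m'(j)-\phi_n(j)\phi_m(j)\big).$$
The products $\tau_{n-j}\tau_{m-j}$ are independent uniform signs. There are $O(\ell_n)$ nonzero coefficients, each $O(\nu_n\nu_m/\ell_n)$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely, for all large $m$ and all $2\le n<m$,
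$$|\langle y_n,y_m\rangle-\langle x_n,x_m\rangle|\lesssim\nu_n\nu_m\sqrt{\log m/\ell_n}\lesssim\nu_n^2\sqrt{\log n/\ell_n}.$$
By (4.3) and (4.5), the left side is at most $\Delta_n/2$ whenever $m>n\ge n_1$, for some random $n_1$. For such $m$ and $n$,
$$\|x_n-x_m\|^2-\|y_n-y_m\|^2=\Delta_n+\Delta_m+2\big(\langle y_n,y_m\rangle-\langle x_n,x_m\rangle\big)\ge0.$$

Together with (4.5), this shows that the assignment $0\mapsto0$, $x_n\mapsto y_n$ $(n\ge n_1)$ is well defined and nonexpansive. By the Kirszbraun–Valentine theorem [20], a nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space. Let $S$ be such an extension.

By (4.4), $\{x_n\}_{n\ge n_1}$ solves (4.1), so $\|z_n-x_n\|$ is eventually nonincreasing. Since $\|x_n\|^2\asymp\nu_n^2\ell_n\to\infty$, the claim follows. □

For $1/2<p<2/3$ the order of the quantifiers therefore matters. Each fixed problem tolerates almost every sequence of signs, by Theorem 3.1(e). Yet almost every sequence of signs makes the iteration diverge for some problem.

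## 5. Conclusion

The viscosity scheme (1.1) remains strongly convergent under errors that exceed $\epsilon_n\asymp n^{-a}$ by a power of $n$, under the conditions on the errors and the data in Theorem 3.1. For quadratic errors the critical exponent is $3/4$ when the mappings have summable variation, and $1/2$ for autonomous data. For random signs tested against all autonomous data it is $2/3$. We have not decided what happens at the critical exponents themselves, nor whether the bound in Theorem 3.1(b) is optimal for $\beta>0$.

## References

[1] K. Aoyama, Y. Kimura, W. Takahashi, M. Toyoda, Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space, Nonlinear Anal. 67 (2007), 2350–2360. (Origin of the summable variation condition on $\{S_n\}$.)

[2] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory Appl. 2014 (2014), 17.

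[3] K. Azuma, Weighted sums of certain dependent random variables, Tôhoku Math. J. 19 (1967), 357–367.

[4] J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, C. R. Acad. Sci. Paris Sér. A 280 (1975), 1511–1514.

[5] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[6] O.A. Boikanyo, G. Moroşanu, A proximal point algorithm converging strongly for general errors, Optim. Lett. 4 (2010), 635–641.

[7] M. Bravo, J.P. Contreras, Stochastic Halpern iteration in normed spaces and applications to reinforcement learning, arXiv:2403.12338.

[8] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005), 117–136.

[9] J. Deepho, Approximating solution for family of split equilibrium by viscosity, Asia Pac. J. Math. 11 (2024), 62.

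[10] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[11] G.H. Hardy, J.E. Littlewood, Some problems of Diophantine approximation II, Acta Math. 37 (1914), 193–239.

[12] H. Iiduka, Mini-batch stochastic Halpern algorithm for nonexpansive fixed point problems, arXiv:2604.21443.

[13] K.R. Kazmi, S.H. Rizvi, Iterative approximation of a common solution of a split equilibrium problem, a variational inequality problem and a fixed point problem, J. Egypt. Math. Soc. 21 (2013), 44–51.

[14] G. Marino, H.K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 318 (2006), 43–52.

[15] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46–55.

[16] N. Pischke, T. Powell, Asymptotic regularity of a generalised stochastic Halpern scheme, arXiv:2411.04845.

[17] S. Plubtieng, W. Sriprad, A viscosity approximation method for finding common solutions of variational inclusions, equilibrium problems, and fixed point problems in Hilbert spaces, Fixed Point Theory Appl. 2009 (2009), 567147.

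[18] N. Shioji, W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, Proc. Amer. Math. Soc. 125 (1997), 3641–3645.

[19] E. Sulaver, Strong viscosity convergence and weight-dependent rates for countable W-mapping systems, arXiv:2612.42517.

[20] F.A. Valentine, A Lipschitz condition preserving extension for a vector function, Amer. J. Math. 67 (1945), 83–93.

[21] R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992), 486–491.

[22] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240–256.
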